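# Thalamus Size and Timescale Separation for Selective Recruitment in Linear-Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees of selective recruitment in star-connected linear-threshold thalamocortical networks require the recruited part of each region to be stable without the thalamus. We study how many thalamic nodes it takes to drop this requirement. A fixed thalamus must make the network globally exponentially stable for every constant cortical input and an open set of thalamic inputs. For arbitrary weights and timescales, $k$ thalamic nodes can serve at most $k$ mutually unconnected regions with a real unstable mode. They can serve at most $O(k\log 2d)$ mutually unconnected $d$-node regions whose unstable modes, real or complex, are clustered. We give matching constructions for star-connected networks whose regions become absolutely Schur stable when one node is removed. If every region fails the P-matrix test for unique equilibria, exactly one thalamic node per region is needed. If the regions come from a fixed compact family that passes this test but has oscillatory instabilities, the least number of thalamic nodes is, up to constant factors, the largest number of regions whose timescales share an octave. In particular, one inhibitory node stabilizes any number of these oscillatory regions at a timescale ratio independent of their number.

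## I. Introduction

Cortical regions work at different speeds, and many of them are wired to the same thalamic nuclei. The set of recruited cortical populations changes from one task to the next, while the wiring does not. A thalamic circuit that keeps the cortex stable must therefore do so for all sets of active populations at once.

McCreesh and Cortés [1] established selective inhibition and recruitment in linear-threshold thalamocortical networks, and their simulations suggest that the thalamus also improves performance. In their results for the star topology, however, the task-relevant part of each recruited region is already stable on its own. Our goal is to find out how far this hypothesis can be relaxed. We show that the answer depends on the type of instability and on the spacing of the cortical timescales.

*Literature Review:* Hierarchical selective recruitment was introduced in [2], [3], extended to thalamocortical networks in [1], and surveyed in [4]. Total Hurwitz stability is necessary for global exponential stability (GES) under all inputs [2], but it is not sufficient [5]. Lyapunov diagonal stability is sufficient, for all timescales [6]. Both properties fail as soon as one region is unstable.

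A thalamic node acts on the cortex as a rank-one loop, and for a single linear regime such a loop can place many eigenvalues [7]. The closest work that we know of is Chen's [8], on infinite ensembles of scalar linear systems with real unstable poles and one common input. There, stabilization requires the poles to tend to zero, and geometric decay suffices for suitable input weights. Separation in frequency is also used in [9] to merge several stability constraints into one. These works are linear and do not require stability when subsystems are switched off. That requirement turns our problem into one of simultaneous stabilization [10] of exponentially many plants, and it changes the answer: unconnected regions with real unstable poles can no longer share a thalamic node, however the poles are spaced.

Our lower bounds use the polynomial method of Minsky and Papert [11], in the spirit of lower bounds for rational approximation on the Boolean cube [12], together with Graeffe's root-powering transform. Our stability proof follows the multiplier method of Zames and Falb [13] and frequency-domain arguments for the convergence of bounded solutions [14]. The multiplier is a Marchaud-type fractional derivative [15].

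*Statement of Contributions:* We ask for GES under every constant cortical input and an open set of thalamic inputs. Our first contribution, Theorem IV.4, bounds the size of the thalamus from below, with no restriction on signs, weights or timescales. It implies that, in a deep hierarchy with independent and identically distributed layers, any fixed improvement over the limiting worst-case local convergence rate takes a number of thalamic nodes linear in the depth.

Our second contribution concerns star-connected networks whose regions satisfy the spectral radius condition of [1] only after one node is removed. When these regions pass the P-matrix test, Theorem V.3 stabilizes all of them with one inhibitory node. The weights are explicit, and the required ratio between consecutive timescales does not depend on the number of regions. Theorem V.5 combines the two contributions to determine the least thalamus size in this class. The result is exact if all regions fail the test, and it holds up to constant factors for compact families of unstable regions that pass it.

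## II. Neuroscientific Background

Three observations motivate the model.

*Temporal Hierarchies:* Intrinsic timescales lengthen from sensory to prefrontal areas [16]. We allow arbitrary timescales, so that the effect of their spacing can be measured.

*Thalamic Loops:* The thalamus receives from and projects to many cortical areas [17], and its projections strongly engage inhibitory cortical cells [18]. Following [1], our constructions use nonpositive thalamocortical weights.

*Cortical Instabilities:* Strong recurrent excitation destabilizes a region through a real mode. A strong negative feedback loop through three or more populations can do so through an oscillatory mode [19]. The two mechanisms turn out to have very different costs.

## III. Problem Setup

We write $[\cdot]_{\mathbf 0}^{\mathbf m}$ for componentwise clipping to $[\mathbf 0,\mathbf m]$, $|\mathbf M|$ for the entrywise absolute value, and $\rho$ for the spectral radius. The principal submatrix on an index set $S$ is $\mathbf M_S$, and an empty determinant equals $1$. A P-matrix is one whose principal minors are all positive. For functions of time, $\langle f,g\rangle=\int_{\mathbb R}fg$, $\|f\|_2$ is the $L^2$ norm, and $\hat f(\omega)=(2\pi)^{-1/2}\int f(t)e^{-\mathrm i\omega t}dt$.

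### A. Network Modeling

As in [1], $N$ cortical layers, also called regions, and a thalamus with $k$ nodes evolve according to

$$
\begin{aligned}
\tau_i\dot{\mathbf x}_i&=-\mathbf x_i+\Big[\sum_j\mathbf W_{i,j}\mathbf x_j+\mathbf W_{i,T}\mathbf x_T+\mathbf c_i\Big]_{\mathbf 0}^{\mathbf m_i},\\
\tau_T\dot{\mathbf x}_T&=-\mathbf x_T+\Big[\mathbf W_T\mathbf x_T+\sum_j\mathbf W_{T,j}\mathbf x_j+\mathbf c_T\Big]_{\mathbf 0}^{\mathbf m_T}.
\end{aligned}\tag{1}
$$

The inputs are constant, and the saturation levels are positive and finite. The full state $\mathbf x$ lies in the forward invariant box $\mathcal X$ defined by these levels. We set $\mathbf A=\boldsymbol\tau^{-1}(-\mathbf I+\mathbf W)$, where $\mathbf W$ is the full weight matrix and $\boldsymbol\tau$ is the diagonal matrix of timescales. The *modes* of a node set $S$ are the eigenvalues of $\mathbf A_S$.

### B. Interconnection Topology Among Network Layers

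The cortex is *hierarchical* if $\mathbf W_{i,j}=\mathbf 0$ for $|i-j|>1$, and *star-connected* if $\mathbf W_{i,j}=\mathbf 0$ for $i\ne j$. Nonempty sets of cortical nodes are *unconnected* if they are pairwise disjoint and no synapse joins two of them. Distinct regions of a star are unconnected, as are pairwise nonadjacent layers of a hierarchy.

### C. Problem Statement

A thalamus *recruits the cortex at rate $\lambda\ge0$* if there is a nonempty open set $U\subset\mathbb R^k$ with the following property. For all cortical inputs and all $\mathbf c_T\in U$, there are an equilibrium $\mathbf x^*$ and constants $M$ and $\lambda'>\lambda$ such that

$$
\|\mathbf x(t)-\mathbf x^*\|\le Me^{-\lambda't}\|\mathbf x(0)-\mathbf x^*\|\qquad\text{for all }\mathbf x(0)\in\mathcal X,\ t\ge0. \tag{2}
$$

We omit the rate when $\lambda=0$. The definition includes selective inhibition, because a sufficiently negative input silences any chosen set of task-irrelevant nodes. Restricting $\mathbf c_T$ is unavoidable, since otherwise the thalamus itself could be silenced.

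Given the cortex, let $k^*_\lambda$ be the least size of a thalamus that recruits it at rate $\lambda$, and let $k^*=k_0^*$. The weights into, out of and within the thalamus are free, as are $\tau_T$ and $\mathbf m_T$. We seek to determine these numbers.

## IV. Hierarchical Thalamocortical Networks

This section derives lower bounds and applies them to deep hierarchies. The bounds hold for any corticocortical connectivity, including the star.

### A. Modes of Individual Tasks

The set of active thalamic nodes may depend on the task. We first show that one such set must nevertheless work for all tasks.

**Lemma IV.1 (One thalamic pattern for all tasks):** *If a thalamus recruits the cortex at rate $\lambda$, there is a set $J$ of thalamic nodes such that, for every set $S$ of cortical nodes, all modes of $S\cup J$ have real part less than $-\lambda$.*

*Proof.* Call an equilibrium *regular* if no argument of a threshold function equals $0$ or its saturation level. Let $F$ be the set of nodes in the linear range at a regular equilibrium satisfying (2). Small perturbations supported on $F$ lie in $\mathcal X$, stay small by (2), and evolve linearly with matrix $\mathbf A_F$. Hence the modes of $F$ have real part less than $-\lambda$.

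The vectors $\mathbf u\in\mathbb R^k$ with a component at $0$ or at saturation form a null set. So does their image under the Lipschitz map $\mathbf u\mapsto\mathbf u-\mathbf W_T[\mathbf u]_{\mathbf 0}^{\mathbf m_T}$. Choose $\mathbf c_T\in U$ outside this image. For very negative cortical inputs, the equilibrium has zero cortical state and is regular. Let $J$ be its set of nodes in the linear range. Then $\mathbf A_J$ is invertible. Consequently, for every small cortical state, the thalamic equilibrium equation has a solution with the same pattern and no argument at a threshold.

Given $S$, take the cortical state equal to a small $\eta>0$ on $S$ and zero elsewhere. Choose the cortical inputs so that the arguments equal $\eta$ on $S$ and $-1$ elsewhere. This gives a regular equilibrium with $F=S\cup J$. It is the equilibrium in (2), since (2) excludes any other. ∎

### B. Polynomial Estimates

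The next lemma limits the growth of a rational function of low degree on the Boolean cube. We write $|\sigma|=\sum_j\sigma_j$.

**Lemma IV.2 (Growth on the cube):** *Let $G_0,G_1$ be complex polynomials of degree at most $n/4$ with no zero on $\{0,1\}^n$, and let $Q=|G_0/G_1|$. There are $\sigma\le\sigma'$ in $\{0,1\}^n$ with $|\sigma'|-|\sigma|\ge n/4$ and $Q(\sigma')\le9^nQ(\sigma)$.*

*Proof.* Let $\sigma^*$ maximize $|G_0G_1|$ on the cube, and suppose first that $|\sigma^*|\ge n/2$. The multilinear expansion of $G_0$ gives

$$
G_0(\sigma^*)=\sum_{\beta\le\sigma^*,\ |\beta|\le n/4}\ \sum_{\sigma\le\beta}(-1)^{|\beta|-|\sigma|}G_0(\sigma).
$$

There are at most $3^n$ terms, so $|G_0(\sigma^*)|\le3^n|G_0(\sigma)|$ for some $\sigma\le\sigma^*$ with $|\sigma|\le n/4$. Since $Q=|G_0|^2/|G_0G_1|$, maximality gives $Q(\sigma^*)\le9^nQ(\sigma)$. If $|\sigma^*|<n/2$, apply the same argument to the pair $G_1(\mathbf 1-\sigma)$, $G_0(\mathbf 1-\sigma)$. ∎

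We also need a common test point for polynomials that each have a small root, wherever their other roots lie.

**Lemma IV.3 (A common test point):** *Let $K=e^{80}$ and $L=\lceil2\log_2(2d)\rceil$. Let $P_1,\dots,P_\nu$ be univariate polynomials of degree at most $d$, each nonzero at $0$ and with a root of modulus at most $\eta$. There is $w\in\mathbb C$ with $|w|\le\eta K^L$ such that $|P_j(w)|\ge e^{17}|P_j(0)|$ for at least $\nu/4$ indices $j$.*

*Proof.* Choose $l\in\{1,\dots,L\}$ uniformly, and then $w$ uniformly on the circle of radius $r=\eta K^l$. It suffices to show that each polynomial $P$ in the list satisfies the inequality with probability at least $1/4$.

Define $\mu(r)=\sum_p\min\{1,r/|p|\}$, where $p$ runs over the roots of $P$. This function is nondecreasing and lies in $[1,d]$ for $r\ge\eta$. Thus $\mu(r)>2\mu(r/K)$ for at most $\log_2d\le L/2$ values of $l$. Fix any other $l$, and let $n_0$ count the roots with $|p|\le r/\sqrt K$. Then

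$$
\mu(r)/2\le\mu(r/K)\le n_0+\mu(r)/\sqrt K,
$$

so $n_0\ge0.49\,\mu(r)$. Each of these roots contributes at least $\log(\sqrt K-1)\ge39$ to

$$
\log|P(w)/P(0)|=\sum_p\log|1-w/p|.
$$

The positive terms therefore total at least $19\mu(r)$.

For $|a|\le1$, the function $\log|1-ae^{\mathrm i\theta}|$ has mean zero, so its negative part has mean at most $\log(1+|a|)\le|a|$. Also, $|1-w/p|\ge|1-p/w|$ when $|p|<r$. Hence the negative terms have expected total magnitude at most $\mu(r)$. With probability at least $1/2$ this magnitude is at most $2\mu(r)$, and then the sum is at least $17\mu(r)\ge17$. ∎

### C. Limits to Selective Inhibition and Recruitment

For $\operatorname{Re}s_0>-\lambda$, define the disk

$$
\mathcal D_\lambda(s_0)=\{s\in\mathbb C:\ |s-s_0|<\tfrac12(\operatorname{Re}s_0+\lambda)\}.
$$

Modes in one such disk are what we call clustered.

**Theorem IV.4 (Lower bounds on thalamus size):** *Suppose that a thalamus with $k$ nodes recruits the cortex at rate $\lambda$. Let $S_1,\dots,S_\nu$ be unconnected sets of cortical nodes.*

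*(i) If each $S_j$ has a real mode in $[-\lambda,\infty)$, then $\nu\le k$.*

*(ii) If each $S_j$ has at most $d$ nodes and a mode in a common disk $\mathcal D_\lambda(s_0)$, then $\nu\le C_0\,k\log(2d)$, where $C_0$ is an absolute constant.*

*Proof.* Take $J$ from Lemma IV.1. Let $\chi_j$ be the characteristic polynomial of $\mathbf A_{S_j}$. For $\sigma\in\{0,1\}^\nu$, let $f_\sigma$ be that of the principal submatrix on $J\cup\bigcup_{\sigma_j=1}S_j$. All roots of $f_\sigma$ have real part less than $-\lambda$. Since the sets are unconnected, Schur's formula gives

$$
f_\sigma(s)=g(\sigma,s)\prod_j\chi_j(s)^{\sigma_j}, \tag{3}
$$

where, away from the roots of the $\chi_j$,

$$
g(\sigma,s)=\det\Big(s\mathbf I-\mathbf A_J-\sum_j\sigma_j\mathbf A_{J,S_j}(s\mathbf I-\mathbf A_{S_j})^{-1}\mathbf A_{S_j,J}\Big).
$$

As a polynomial in $\sigma$, $g$ has degree at most $k$.

*(i)* The expansion

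$$
\chi_j(s)=\sum_{S\subseteq S_j}(s+\lambda)^{|S_j\setminus S|}\det(-\lambda\mathbf I-\mathbf A_S)
$$

shows that $\det(-\lambda\mathbf I-\mathbf A_S)\le0$ for some nonempty $S\subseteq S_j$. After shrinking the sets, we may thus assume $\chi_j(-\lambda)\le0$ for all $j$. If $\nu>k$, the alternating sum of $g(\cdot,s)$ over the cube vanishes. Multiplying it by $\prod_j\chi_j$ yields the polynomial identity

$$
\sum_\sigma f_\sigma(s)\prod_{j:\,\sigma_j=0}\big(-\chi_j(s)\big)=0.
$$

At $s=-\lambda$, every term is nonnegative and the term $\sigma=\mathbf 1$ is positive. This is a contradiction.

*(ii)* Assume $\nu\ge1$. Since the disk is open, we may move $s_0$ slightly so that no $\chi_j(s_0)$ vanishes. Let $\Delta=\operatorname{Re}s_0+\lambda$, and let $q$ be the least integer with $2^{-q}K^L\le1/(4d)$. Then $q=O(\log2d)$. For a function $F$, define

$$
F^\#(w)=\prod_{\zeta^q=w}F(s_0+\Delta\zeta),
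$$

counting the $q$ values of $\zeta$ with multiplicity. If $F$ is a polynomial with roots $s_l$, then $F^\#$ is a polynomial of the same degree with roots $((s_l-s_0)/\Delta)^q$. Therefore each $\chi_j^\#$ has a root of modulus at most $2^{-q}$, while no $f_\sigma^\#$ has a root in the closed unit disk.

Lemma IV.3 gives $w$ with $|w|\le1/(4d)$ and $n\ge\nu/4$ indices for which $|\chi_j^\#(w)|\ge e^{17}|\chi_j^\#(0)|$. Discard the other sets, and suppose that $n\ge4qk$. The polynomials $G_0=g^\#(\cdot,0)$ and $G_1=g^\#(\cdot,w)$ have degree at most $qk\le n/4$. By (3), they have no zero on the cube, and

$$
\log Q(\sigma)=\log\left|\frac{f^\#_\sigma(0)}{f^\#_\sigma(w)}\right|+\sum_j\sigma_j\log\left|\frac{\chi_j^\#(w)}{\chi_j^\#(0)}\right|.
$$

The polynomial $f_\sigma^\#$ has at most $dn+k\le2dn$ roots. Each contributes at most $2|w|\le1/(2d)$ in absolute value to the first term, which therefore lies in $[-n,n]$. For the pair given by Lemma IV.2, we obtain

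$$
n\log9\ \ge\ \log Q(\sigma')-\log Q(\sigma)\ \ge\ \tfrac{17}{4}n-2n=2.25\,n.
$$

This is false, as $\log9<2.2$. Hence $n<4qk$ and $\nu<16qk$. ∎

For identical regions with equal timescales, an obstruction already follows from eigenvalue multiplicity. That obstruction disappears under arbitrarily small detuning. The bound in (ii) persists throughout the disk, however large the thalamic gains are.

We now apply it to random hierarchies. Let $\lambda_N$ be the minimum of $-\operatorname{Re}s$ over all modes $s$ of all node sets in the first $N$ layers. This is the worst-case local convergence rate of the cortex alone.

**Corollary IV.5 (Faster convergence needs a thalamus of linear size):** *Consider hierarchical cortices with $d$ nodes per layer, where the data $(\tau_i,\mathbf W_{i,i-1},\mathbf W_{i,i},\mathbf W_{i,i+1})$, $i\ge1$, are independent and identically distributed. Then $\lambda_N$ decreases almost surely to a deterministic $\lambda_\infty\in[-\infty,\infty)$. For every $\lambda\ge0$ with $\lambda>\lambda_\infty$, there is $c>0$ such that, almost surely, the first $N$ layers satisfy $k_\lambda^*\ge cN$ for all large $N$.*

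*Proof.* Set $\lambda_\infty=\inf_N\operatorname{ess\,inf}\lambda_N$ and fix a real $\lambda>\lambda_\infty$. Countably many disks $\mathcal D_\lambda(s_0)$ cover the half-plane $\operatorname{Re}s>-\lambda$. So there are a length $\ell$ and a disk such that, with positive probability, some node set in $\ell$ consecutive layers has a mode in that disk. Windows of $\ell$ layers separated by single layers are independent and unconnected. By the strong law of large numbers, a fixed positive fraction of them contain such a set. This proves $\lambda_N\to\lambda_\infty$, and Theorem IV.4(ii), applied to sets of at most $\ell d$ nodes, gives the bound. ∎

## V. Star-Connected Thalamocortical Networks

We next show that both lower bounds are attained, the second up to constant factors for a fixed family of regions. Throughout this section the cortex is star-connected unless stated otherwise.

### A. Equilibria and Stability Conditions

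We say that region $i$ *has a pivot* if its state splits as $(x_i,\mathbf y_i)$, with $x_i$ the first node, and

$$
\mathbf W_{i,i}=\begin{bmatrix}w_i&\mathbf p_i^\top\\ \mathbf q_i&\mathbf R_i\end{bmatrix},\qquad\rho(|\mathbf R_i|)<1.
$$

Thus the region consists of a network satisfying the condition of [1, Theorem V.1(ii)] and one more node with arbitrary weights. With $\mathbf G_i=(\mathbf I-|\mathbf R_i|)^{-1}$, define

$$
\gamma_i=|\mathbf p_i|^\top\mathbf G_i^2|\mathbf q_i|,\qquad
\delta_i=\min_S\frac{\det(\mathbf I-\mathbf W_{i,i})_{\{1\}\cup S}}{\det(\mathbf I-\mathbf R_i)_S},
$$

where $S$ ranges over the sets of non-pivot nodes. The denominators are positive. Hence $\delta_i>0$ exactly when $\mathbf I-\mathbf W_{i,i}$ is a P-matrix, which is the test for uniqueness of equilibria in [2].

We use one thalamic node $z$, which receives weight $b_i>0$ from pivot $i$ and returns weight $-b_i$. Let $m_i$ be the saturation level of that pivot, and take $m_T=1+\sum_ib_im_i$ and $U=(0,1)$. The thalamus then stays in its linear range, and (1) becomes

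$$
\begin{aligned}
\tau_i\dot x_i&=-x_i+[w_ix_i+\mathbf p_i^\top\mathbf y_i-b_iz+c_i]_0^{m_i},\\
\tau_i\dot{\mathbf y}_i&=-\mathbf y_i+[\mathbf q_ix_i+\mathbf R_i\mathbf y_i+\mathbf c_i']_{\mathbf 0}^{\mathbf m_i'},\\
\tau_T\dot z&=-z+\textstyle\sum_ib_ix_i+c_T.
\end{aligned}\tag{4}
$$

Since $\rho(|\mathbf R_i|)<1$, the bracket in the second line is a contraction in $\mathbf y_i$ for a weighted maximum norm. Two solutions driven by the same signal $x_i$ therefore approach each other exponentially, and the same is true of $z$. For constant $x_i=x$ there is a unique equilibrium $\mathbf h_i(x)$. Subtracting the defining equations gives the componentwise bounds

$$
|\mathbf h_i(x)-\mathbf h_i(x')|\le\mathbf G_i|\mathbf q_i|\,|x-x'|,\qquad|\mathbf y_i-\mathbf h_i(x_i)|\le\tau_i\mathbf G_i|\dot{\mathbf y}_i|. \tag{5}
$$

The function $\phi_i(x)=(1-w_i)x-\mathbf p_i^\top\mathbf h_i(x)$ is continuous and piecewise affine. By Schur's formula, its slopes are among the ratios that define $\delta_i$, so they are at least $\delta_i$.

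Let $v_i$ be the argument of the threshold function of pivot $i$ minus its clipped value, and let $e_i=\mathbf p_i^\top(\mathbf y_i-\mathbf h_i(x_i))$. The first line of (4) reads

$$
F_i+v_i=c_i,\qquad F_i:=\tau_i\dot x_i+\phi_i(x_i)+b_iz-e_i. \tag{6}
$$

We test (6) against a derivative of order $3/2$. Because it is scale-free, the same multiplier serves every region. For bounded $f$ with a bounded Lipschitz derivative, let

$$
\Lambda f(t)=\frac{3}{2\sqrt{2\pi}}\int_0^\infty\big(f(t)+u\dot f(t)-f(t+u)\big)\,u^{-5/2}\,du.
$$

The function $\Lambda f$ is bounded, and $\Lambda$ annihilates constants.

**Lemma V.1 (Properties of the multiplier):** *Let $\xi$ have compact support and a Lipschitz derivative.*

*(i) Along any solution of (4) in $\mathcal X$, $v_i(t)\,\Lambda x_i(t)\ge0$ for all $t$.*

*(ii) $\Lambda\xi$ is integrable, with Fourier transform $(1+\mathrm i\operatorname{sgn}\omega)|\omega|^{3/2}\hat\xi(\omega)$. In particular, $\int\Lambda\xi=0$.*

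*(iii) If $\psi$ is continuous and nondecreasing, then $\langle\psi(\xi),\Lambda\xi\rangle\ge0$.*

*Proof.* (i) If $v_i(t)>0$, then $\tau_i\dot x_i(t)=m_i-x_i(t)\ge0$. Since $\tau_i\dot x_i\le m_i-x_i$ at all times,

$$
x_i(t+u)\le m_i-(m_i-x_i(t))e^{-u/\tau_i}\le x_i(t)+u\dot x_i(t).
$$

Hence $\Lambda x_i(t)\ge0$. The case $v_i(t)<0$ is symmetric.

(ii) The $L^1$ norm in $t$ of $\xi(t)+u\dot\xi(t)-\xi(t+u)$ is $O(\min\{u,u^2\})$, so Fubini's theorem applies. The formula follows by scaling from

$$
\int_0^\infty\frac{1-\cos u}{u^{5/2}}\,du=\int_0^\infty\frac{u-\sin u}{u^{5/2}}\,du=\frac{2\sqrt{2\pi}}3.
$$

Two integrations by parts reduce both integrals to Fresnel integrals.

(iii) Let $\Psi'=\psi$ and $\Psi(0)=0$. By convexity,

$$
\psi(\xi(t))\big(\xi(t)+u\dot\xi(t)-\xi(t+u)\big)\ge\Psi(\xi(t))-\Psi(\xi(t+u))+u\tfrac{d}{dt}\Psi(\xi(t)).
$$

The right-hand side integrates to zero in $t$. ∎

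**Lemma V.2 (Frequency-domain condition for GES):** *Suppose that every region has a pivot, and let $\delta\le\min_i\delta_i$ and $\gamma\ge\max_i\gamma_i$. Write $r_i=\sqrt{\tau_i|\omega|}$ and $r_T=\sqrt{\tau_T|\omega|}$. Assume that $\delta\mathbf I+\mathbf b\mathbf b^\top$ is positive definite and that*

$$
\sum_i\big(\delta-(2\gamma+1)r_i+r_i^2\big)|X_i|^2+\frac{1-r_T^2}{1+r_T^4}\Big|\sum_ib_iX_i\Big|^2\ge0 \tag{7}
$$

*for all $\omega\ne0$ and $X\in\mathbb C^N$. Then the thalamus in (4) recruits the cortex.*

*Proof.* Fix the inputs. An equilibrium $\mathbf x^*$ exists by Brouwer's theorem. At an equilibrium, $e_i=0$, and both $x_i$ and $v_i$ are nondecreasing functions of the argument of pivot $i$. Subtract (6) at two equilibria, multiply by the difference $\Delta x_i$, and sum over $i$. This gives $\delta\sum_i(\Delta x_i)^2+(\sum_ib_i\Delta x_i)^2\le0$, so $\mathbf x^*$ is unique.

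By Lemma A.1 in the Appendix, it suffices to show that a solution lying in $\mathcal X$ for all $t\in\mathbb R$ equals $\mathbf x^*$. Fix such a solution. Below, $C$ denotes constants independent of the horizon $H\ge1$.

*Step 1: Truncation.* Let $D(t)=\big||t|-H\big|$ and

$$
\beta_H=\sup_t\ \|\mathbf x(t)-\mathbf x^*\|\,(1+D(t))^{-1/4}.
$$

Take a smooth $\theta$ with values in $[0,1]$, equal to $1$ on $[-H,H]$ and to $0$ outside $[-H-1,H+1]$, with its first two derivatives bounded independently of $H$. Set $\xi_i=\theta\cdot(x_i-x_i^*)$. We claim that

$$
\|\Lambda\xi_i-1_{[-H,H]}\Lambda x_i\|_{L^1}\le C\beta_H. \tag{8}
$$

The function in (8) equals $\Lambda\zeta(t)$, where $\zeta=\xi_i-(x_i-x_i^*)$ for $|t|\le H$ and $\zeta=\xi_i$ for $|t|>H$. The vector field is Lipschitz and vanishes at $\mathbf x^*$. So in both cases $|\zeta|$, $|\dot\zeta|$ and $|\ddot\zeta|$ are at most $C\beta_H(1+D)^{1/4}$ almost everywhere. Since $D(t+u)\le D(t)+u$, we get $|\Lambda\zeta(t)|\le C\beta_H$ when $D(t)\le2$. When $D(t)>2$, $\zeta$ vanishes on $[t,t+D(t)-1]$, and so

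$$
|\Lambda\zeta(t)|\le C\beta_H\int_{D(t)-1}^\infty(1+D(t)+u)^{1/4}u^{-5/2}du\le C\beta_HD(t)^{-5/4}.
$$

Integrating proves (8).

Let $\tilde{\mathbf y}_i$ and $\tilde z$ solve the last two lines of (4) driven by $\tilde x_i=x_i^*+\xi_i$, with their equilibrium values for $t\le-H-1$. Define $\tilde e_i$ and $\tilde F_i$ from these signals. They are bounded uniformly in $H$ and converge exponentially after time $H+1$. At $t=-H$, both the original and the new signals are within $C\beta_H$ of equilibrium. On $[-H,H]$ we have $\tilde x_i=x_i$, so contraction gives $\int_{-H}^H|\tilde F_i-F_i|\le C\beta_H$. With (8) and the boundedness of $\Lambda x_i$, this yields

$$
|\langle\tilde F_i-F_i,\Lambda\xi_i\rangle|\le C\beta_H.
$$

Moreover, (6), (8) and Lemma V.1(i)–(ii) give $\langle F_i,\Lambda\xi_i\rangle=-\langle v_i,\Lambda\xi_i\rangle\le C\beta_H$. Therefore

$$
\sum_i\langle\tilde F_i,\Lambda\xi_i\rangle\le C\beta_H. \tag{9}
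$$

*Step 2: The non-pivot nodes.* Let $\mathbf n$ be the vector of $L^2$ norms of the components of $\dot{\tilde{\mathbf y}}_i$. Differentiate the second line of (4). Clipping is $1$-Lipschitz and the filter $1/(1+\tau_is)$ has $L^2$ gain one, so $\mathbf n\le|\mathbf q_i|\|\dot\xi_i\|_2+|\mathbf R_i|\mathbf n$. Hence $\mathbf n\le\mathbf G_i|\mathbf q_i|\|\dot\xi_i\|_2$. Using (5) and the entrywise bound $\mathbf G_i\le\mathbf G_i^2$, we find

$$
\|\tilde e_i\|_2\le\gamma\tau_i\|\dot\xi_i\|_2,\qquad\|\dot{\tilde e}_i\|_2\le2\gamma\|\dot\xi_i\|_2.
$$

Lemma V.1(ii) and two applications of the Cauchy–Schwarz inequality in frequency now give

$$
|\langle\tilde e_i,\Lambda\xi_i\rangle|\le\sqrt2\,\|\tilde e_i\|_2^{1/2}\|\dot{\tilde e}_i\|_2^{1/2}\|\dot\xi_i\|_2\le2\gamma\sqrt{\tau_i}\,\|\dot\xi_i\|_2^2=2\gamma\int|\omega|^{3/2}r_i|\hat\xi_i|^2d\omega.
$$

*Step 3: The remaining terms.* Plancherel's theorem gives

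$$
\langle\tau_i\dot\xi_i,\Lambda\xi_i\rangle=\int|\omega|^{3/2}r_i^2|\hat\xi_i|^2d\omega.
$$

Lemma V.1(iii), with $\psi(u)=\phi_i(x_i^*+u)-\delta u$, gives

$$
\langle\phi_i(\tilde x_i),\Lambda\xi_i\rangle\ge\delta\int|\omega|^{3/2}|\hat\xi_i|^2d\omega.
$$

Finally, $\tilde z-z^*$ has transform $\sum_ib_i\hat\xi_i/(1+\mathrm i\tau_T\omega)$, so

$$
\sum_ib_i\langle\tilde z,\Lambda\xi_i\rangle=\int|\omega|^{3/2}\frac{1-r_T^2}{1+r_T^4}\Big|\sum_ib_i\hat\xi_i\Big|^2d\omega.
$$

By these estimates and (7), the left-hand side of (9) is at least $\sum_i\int|\omega|^{3/2}r_i|\hat\xi_i|^2d\omega=\sum_i\sqrt{\tau_i}\|\dot\xi_i\|_2^2$. Thus

$$
\sum_i\sqrt{\tau_i}\int_{-H}^H\dot x_i^2\,dt\le C\beta_H. \tag{10}
$$

*Step 4: Conclusion.* Since $\beta_H$ is bounded, each $\dot x_i$ is square integrable. It is also Lipschitz, so it tends to zero as $t\to\pm\infty$. The pivots are therefore constant along every solution in the $\alpha$- and $\omega$-limit sets. By contraction, a solution that is bounded on $\mathbb R$ and has constant pivots is an equilibrium. Hence $\mathbf x(t)\to\mathbf x^*$ as $t\to\pm\infty$, which implies $\beta_H\to0$ as $H\to\infty$. Now (10) gives $\dot x_i\equiv0$, and the solution equals $\mathbf x^*$. ∎

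### B. Selective Inhibition and Recruitment

The idea behind the next result is that, at any frequency, at most one region needs help from the thalamus. The weights that provide this help depend only on the timescales.

**Theorem V.3 (Recruitment with one thalamic node):** *Suppose that every region has a pivot, and set $b_i=(\tau_i/\tau_T)^{1/4}$ in (4). This thalamus recruits the cortex in each of the following cases.*

*(i) There are $\delta\in(0,1]$ and $\gamma$ with $\delta_i\ge\delta$ and $\gamma_i\le\gamma$ for all $i$, and*

$$
\frac{\tau_2}{\tau_1},\ \dots,\ \frac{\tau_N}{\tau_{N-1}},\ \frac{\tau_T}{\tau_N}\ \le\ \epsilon_0:=\Big(\frac{\delta}{12(2\gamma+1)}\Big)^4.
$$

*(ii) $N=1$, $\delta_1$ has any sign, and $\tau_T$ is sufficiently small.*

*Proof.* (i) As $\delta>0$, we only need to check (7). Let $\alpha=2\gamma+1$, $\kappa=\delta/(12\alpha)$ and $r_{N+1}=r_T$, so that $r_{i+1}\le\kappa^2r_i$. Put $Y_i=\sqrt{r_i}X_i$ for $i\le N$ and $Y_{N+1}=-\sum_{i\le N}Y_i$. Since $b_i^2=r_i/r_T$, condition (7) becomes

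$$
\sum_{i\le N+1}a_i|Y_i|^2\ge\alpha\sum_{i\le N}|Y_i|^2, \tag{11}
$$

where

$$
a_i=\frac\delta{r_i}+r_i\quad(i\le N),\qquad a_{N+1}=\frac{1-r_T^2}{r_T(1+r_T^4)}.
$$

Let $l\in\{1,\dots,N+1\}$ minimize $|\log r_l|$. Every other index has $\min\{r_i,1/r_i\}\le\kappa$, and summing two geometric series gives

$$
\sum_{i\ne l}\min\{r_i,1/r_i\}\le\frac{2\kappa}{1-\kappa^2}\le3\kappa.
$$

If $l\ne N+1$, then $r_T\le\kappa$ and $a_{N+1}\ge1/(2r_T)$. Thus $0<1/a_i\le(2/\delta)\min\{r_i,1/r_i\}$ for every $i\ne l$, and $\sum_{i\ne l}1/a_i\le1/(2\alpha)$.

Let $E=\sum_{i\ne l}a_i|Y_i|^2$. Then $\sum_{i\ne l}|Y_i|^2\le E/(2\alpha)$. The $Y_i$ sum to zero, so the Cauchy–Schwarz inequality also gives $|Y_l|^2\le E/(2\alpha)$. Hence $E\ge\alpha\sum_{i\le N+1}|Y_i|^2$. If $l\le N$, then (11) follows from $a_l>0$. If $l=N+1$, it follows from $a_{N+1}\ge-1\ge-\alpha$.

(ii) Take $\delta=\delta_1$, $\gamma=\gamma_1$, $\alpha=2\gamma+1$ and $r=r_1$. If $r_T\le1/2$, the coefficient of $|X_1|^2$ in (7) is at least $\delta-\alpha^2/4+b_1^2/2$. If $r_T\ge1/2$, then $r\ge b_1^2/2$ and the coefficient is at least $r^2-(\alpha+2)r+\delta$. Both bounds, as well as $\delta+b_1^2$, are positive once $b_1$ is large. ∎

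**Remark V.4 (Corticocortical connections):** Part (i) extends to hierarchical networks with weak links between pivots. Suppose that pivot $j$ projects to pivot $i$ with weight $V_{ij}$. The additional term in (9) has absolute value at most $\sqrt2\|\mathbf V\|\sum_i\int|\omega|^{3/2}|\hat\xi_i|^2d\omega$, where $\|\mathbf V\|$ is the spectral norm. The additional term in the uniqueness argument is at most $\|\mathbf V\|\sum_i(\Delta x_i)^2$. The result therefore holds whenever $\delta_i\ge\delta+\sqrt2\|\mathbf V\|$ for all $i$. •

We can now determine the least size of the thalamus. Let

$$
N_{\mathrm{oct}}=\max_{\tau>0}\ \#\{i:\ \tau\le\tau_i\le2\tau\}
$$

be the largest number of regions whose timescales share an octave.

**Theorem V.5 (Least thalamus size):** *Consider a star-connected cortex with $N$ regions and arbitrary timescales.*

*(i) If every region has a pivot and no $\mathbf I-\mathbf W_{i,i}$ is a P-matrix, then $k^*=N$.*

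*(ii) Let $\mathcal W$ be a compact set of $d\times d$ matrices with a pivot. Suppose that, for each $\mathbf M\in\mathcal W$, $\mathbf I-\mathbf M$ is a P-matrix and some principal submatrix of $-\mathbf I+\mathbf M$ has an eigenvalue with positive real part. There are $c_1,c_2>0$, depending only on $\mathcal W$, such that*

$$
c_1N_{\mathrm{oct}}\le k^*\le c_2N_{\mathrm{oct}}\qquad\text{whenever all }\mathbf W_{i,i}\in\mathcal W.
$$

*In both cases the upper bound is achieved with $\mathbf W_{i,T}\le\mathbf 0$ and $\mathbf W_T=\mathbf 0$.*

*Proof.* (i) A nonpositive principal minor of $\mathbf I-\mathbf W_{i,i}$ gives a node set in region $i$ with a real nonnegative mode. So $k^*\ge N$ by Theorem IV.4(i). Conversely, give each region its own thalamic node and apply Theorem V.3(ii) with a common small $\tau_T$.

(ii) By compactness and continuity of eigenvalues, there is a compact subset $Z$ of the open right half-plane that contains, for each $\mathbf M\in\mathcal W$, one of the eigenvalues in the hypothesis. Cover $\{s/u:s\in Z,\ 1\le u\le2\}$ by finitely many disks $\mathcal D_0(s_0)$, say $n_Z$ of them. Scaling by $1/\tau$ maps such disks to disks of the same form. Hence at least $N_{\mathrm{oct}}/n_Z$ regions contain a node set with a mode in one common disk. Theorem IV.4(ii) gives $N_{\mathrm{oct}}\le n_ZC_0k^*\log(2d)$.

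For the upper bound, compactness provides $\delta$, $\gamma$ and $\epsilon_0$ valid on all of $\mathcal W$. Order the regions so that $\tau_1\ge\dots\ge\tau_N$. Then $\tau_{i+N_{\mathrm{oct}}}<\tau_i/2$, so $\tau_{i+k}\le\epsilon_0\tau_i$ for $k=\lceil\log_2(1/\epsilon_0)\rceil N_{\mathrm{oct}}$. Assign one thalamic node to each nonempty residue class modulo $k$, and take $\tau_T=\epsilon_0\tau_N$. The network splits into independent parts, each covered by Theorem V.3(i). ∎

**Remark V.6 (Comparison with known stability conditions):** When all nodes are task-relevant, the networks in Theorem V.5 are outside the scope of [1, Theorem V.1 and Corollary V.3]. The diagonal stability test of [6] cannot certify them with $k<N$ either, even after an instantaneous linear thalamus is eliminated. Elimination changes the cortical matrix $\mathbf W_C$ to $\mathbf W_C+\mathbf L$, with $\operatorname{rank}\mathbf L\le k$. For any positive diagonal $\mathbf P$, each region supports a vector $\mathbf v\ne\mathbf 0$ with $\mathbf v^\top\mathbf P(-\mathbf I+\mathbf W_C)\mathbf v\ge0$. This inequality holds on the span of the $N$ vectors, which meets $\ker\mathbf L$ nontrivially if $k<N$. •

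## VI. Quantitative Comparison of Network Architectures

**Example VI.1 (Trading thalamic nodes for timescales):** Let every region be a loop of two excitatory nodes and one inhibitory node,

$$
\mathbf W_{i,i}=\begin{bmatrix}0&0&-27\\1&0&0\\0&1&0\end{bmatrix}.
$$

The first node is a pivot, with $\delta_i=1$ and $\gamma_i=54$. The region has the unstable modes $(1\pm3\sqrt3\,\mathrm i)/(2\tau_i)$. For $\tau_i=\epsilon^i$ with $0<\epsilon<1$, Theorem V.5 gives, up to absolute constant factors,

$$
k^*\asymp\min\Big\{N,\ 1+\frac1{\log(1/\epsilon)}\Big\}.
$$

If $\epsilon\le1308^{-4}$, then $k^*=1$ for every $N$, and the resulting network obeys Dale's law. This constant is not optimized and is not meant to be physiological. For arbitrary timescales, $N_{\mathrm{oct}}\ge N/(1+\log_2(\tau_{\max}/\tau_{\min}))$. So a thalamus of bounded size needs a timescale range exponential in $N$, and geometric spacing attains this order. By contrast, if each region is one node with self-excitation $2$, then $k^*=N$ for all timescales. •

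**Example VI.2 (Convergence time in deep hierarchies):** The simulations in [1, Example VI.2] show that adding a thalamus shortens the average convergence time of random 20-layer networks. Corollary IV.5 limits how far this can extend to a guarantee over all tasks. Suppose that the layers are independent and identically distributed, with $\lambda_\infty>0$. Then, almost surely for large $N$, no thalamus with $o(N)$ nodes improves the worst-case rate over $\lambda_\infty$ by a fixed amount. This holds even if the thalamus is arbitrarily fast and is designed with full knowledge of the cortex. •

## VII. Conclusions

We have bounded the number of thalamic nodes needed to recruit a cortex whose regions are unstable or slow. For star-connected regions with a pivot, real instabilities cost one node per region. Oscillatory instabilities from a compact P-matrix family cost a number of nodes proportional to the population of the most crowded octave of timescales. In this setting, a temporal hierarchy lets many regions share one thalamic loop.

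The lower bounds do not use the pivot assumption, and we do not know whether the upper bound in Theorem V.5(ii) needs it. Other open questions are whether the factor $\log(2d)$ is necessary, how large $\epsilon_0$ can be, and what changes for typical tasks or under a bound on the synaptic weights, which in our construction grow with the timescale range.

## Appendix

We record the standard compactness and scaling argument used in Lemma V.2.

**Lemma A.1 (From bounded solutions to GES):** *If an equilibrium $\mathbf x^*$ is the only solution of (1) that lies in $\mathcal X$ for all $t\in\mathbb R$, then it is GES on $\mathcal X$.*

*Proof.* Let $\Phi_t$ be the flow. The sets $\Phi_t(\mathcal X)$, $t\ge0$, are compact and nested. Every point of their intersection lies on a solution that stays in $\mathcal X$ for all real times. The intersection is thus $\{\mathbf x^*\}$, and $\Phi_t\to\mathbf x^*$ uniformly on $\mathcal X$.

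On a small ball $B$ around $\mathbf x^*$, the vector field is positively homogeneous in $\mathbf x-\mathbf x^*$, and $\mathcal X$ coincides with a cone with vertex $\mathbf x^*$. By uniform convergence and Grönwall's inequality, there is $r>0$ such that solutions starting in $\mathcal X$ within distance $r$ of $\mathbf x^*$ remain in $B$. Take $r$ smaller than the radius of $B$, and choose $t_0$ so that $\Phi_{t_0}(\mathcal X)$ lies within distance $r/2$ of $\mathbf x^*$. Then

$$
\|\Phi_{t_0}(\mathbf x)-\mathbf x^*\|\le\tfrac12\|\mathbf x-\mathbf x^*\|
$$

for all $\mathbf x\in\mathcal X$ at distance at least $r$ from $\mathbf x^*$. Scaling extends this inequality to smaller distances. Iterating it, with Grönwall's inequality between multiples of $t_0$, gives (2) for some $\lambda'>0$. ∎
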